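# Nested Maximum Weighted k-Families and k-Cofamilies in Partially Ordered Sets and Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When can the maximum weighted k-families of a poset be chosen so that each contains the previous one? We show that this is possible for all positive weights if and only if the poset avoids one five-element subposet, whose comparability graph is the bull. The same condition answers the question for k-cofamilies. More generally, a perfect graph has nested maximum weighted k-colorable subgraphs for all positive weights if and only if it is bull-free. Among all graphs, we characterize by forbidden induced subgraphs those for which both the graph and its complement have this property. As applications, we prove that bull-free perfect graphs satisfy the weighted Greene–Kleitman theorems and are box-perfect, and that their maximum weighted k-colorable subgraphs can be found in polynomial time. We also determine the largest permutation class on which the Robinson–Schensted shape is monotone under pattern containment.

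## 1. Introduction

Let $G=(V,E)$ be a finite graph with $n$ vertices and a weight function $w$ on $V$. Weights are positive unless stated otherwise. A *k-family* of $G$ is a union of at most $k$ stable sets, and a *k-cofamily* is a union of at most $k$ cliques. If $G$ is the comparability graph of a poset, these are the unions of at most $k$ antichains and of at most $k$ chains. Let $d_k^w$ and $\hat d_k^w$ be the largest weights of a k-family and of a k-cofamily, and put

$$\mu_k^w=d_k^w-d_{k-1}^w,\qquad \lambda_k^w=\hat d_k^w-\hat d_{k-1}^w .$$

We omit $w$ when all weights are 1. For integer weights, a *weighted clique partition* $\Gamma$ is a list of cliques that covers each vertex $v$ exactly $w(v)$ times. We write $m_k(\Gamma)=\sum_{C\in\Gamma}\min(|C|,k)$. Cong [Co93] gave the following weighted form of the theorems of Greene and Kleitman [GrKl76, Gr76].

**Theorem 1.1** (Cong, 1993) If $G$ or its complement is a comparability graph and $w$ is integral, then $d_k^w=\min_\Gamma m_k(\Gamma)$.

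For a poset with unit weights, $\lambda$ and $\mu$ are conjugate partitions [Gr76]. They respect some deletions [Fo78, BrFo01].

**Theorem 1.2** (Fomin, 1978) Deleting a maximal or a minimal element of a poset does not increase any $\lambda_k$.

Cong also gave flow algorithms for both optimization problems, and applied them to routing with $k$ layers or with density $k$. His algorithms pass through consecutive values of $k$, but the optimal sets met on the way need not be nested. Consider the poset $B$ on five elements whose order is generated by

$$p<m<q,\qquad p<a,\qquad b<q .$$

Give $m$ weight 1 and the other elements weight 2. The unique best antichain is $\{a,m,b\}$, and the unique best chain is $\{p,m,q\}$. However, the unique best 2-family and the unique best 2-cofamily are both $B-m$. In routing terms, opening a second layer forces a net out of the solution.

We say that $G$ has *nested families* for $w$ if there are sets $F_1\subseteq F_2\subseteq\cdots$ such that each $F_k$ is a maximum weighted k-family. *Nested cofamilies* are defined likewise. Which posets have these properties for every $w$?

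The comparability graph of $B$ is the *bull*, a triangle with two disjoint pendant edges. A graph is *bull-free* if no induced subgraph is a bull. The bull is self-complementary, and both of its transitive orientations are isomorphic to $B$. Hence a poset has a bull-free comparability graph exactly when it has no induced copy of $B$.

The closest earlier results concern permutations with unit weights. Adin and Roichman [AdRo02] observed that 25314, whose poset is $B$, has a pattern whose shape is not contained in its own. Crites, Panova and Warrington [CrPW11] proved that shape containment does hold when the pattern is separable. They also showed that separable permutations, whose posets are series-parallel, have nested optimal unions of increasing subsequences.

On the side of graphs, Theorem 1.1 is tied to the box-perfect graphs of Cameron and Edmonds [Ca89]. Known box-perfect classes include comparability, incomparability, p-comparability, totally unimodular and parity graphs [Ca89, DiZZ18]. Bull-free perfect graphs have a developed structure theory [ChSb87, ChPe13] and combinatorial algorithms for weighted cliques and colorings [FiMa04]. As far as we know, they have not been shown to be box-perfect, and the question above has not been asked.

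In this paper we show that $B$ is the only obstruction for posets, and that the bull is the only obstruction for perfect graphs. Section 2 proves a splitting theorem for systems of cliques and stable sets in any bull-free graph. Section 3 applies it to a parametric linear program and obtains the characterization. The idea of looking for series-parallel structure comes from the analogous result on Braess's paradox in networks [Mi06]. Section 4 characterizes the graphs, perfect or not, that have both nested families and nested cofamilies for all weights. Section 5 contains the applications.

## 2. Splitting a Crossing System in a Bull-Free Graph

This section does not assume perfection. A *crossing system* of $G$ is a pair $(\mathcal C,\mathcal S)$, where $\mathcal C$ is a collection of cliques covering $V$, $\mathcal S$ is a collection of stable sets covering $V$, and every $C\in\mathcal C$ meets every $S\in\mathcal S$. Each such intersection is a single vertex. These pairs are the ones that define Körner's normal graphs [Ko73].

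A collection *splits* if $V$ can be partitioned into two nonempty parts so that each member lies inside one part. In the bull, $\mathcal C=\{pa,\ pmq,\ bq\}$ and $\mathcal S=\{pb,\ amb,\ aq\}$ form a crossing system in which neither collection splits. We show that this cannot happen in a bull-free graph. The result is an analogue of Seinsche's theorem on graphs without an induced four-vertex path [Se74].

We start with an observation of a kind that is standard for bull-free graphs.

**Lemma 2.1** Let $G$ be bull-free, and let $Z$ induce a connected bipartite subgraph. Let $u,b\notin Z$ be adjacent, and suppose that $b$ has no neighbor in $Z$. If $u$ is adjacent to both ends of an edge in $Z$, then $u$ is adjacent to all of $Z$.

*Proof.* Suppose that $u$ is adjacent to both ends of an edge $pq$ in $Z$, and let $r\in Z-p$ be a neighbor of $q$. Then $r$ is not adjacent to $p$. So $r$ is adjacent to $u$, since otherwise $\{u,p,q,b,r\}$ induces a bull. The property thus passes from each edge of $Z$ to the incident edges, and $Z$ is connected. ∎

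**Theorem 2.2** Let $(\mathcal C,\mathcal S)$ be a crossing system of a bull-free graph with at least two vertices. Then $\mathcal C$ or $\mathcal S$ splits.

*Proof.* Suppose that neither splits. Enlarge $\mathcal S$ to contain all stable sets that meet every member of $\mathcal C$. It still does not split. It has at least two members, since otherwise $V$ is stable and $\mathcal C$ splits.

*Swaps.* Call a pair $(S,S')$ of distinct members of $\mathcal S$ a *swap* if $S\cap S'\ne\emptyset$ and the symmetric difference $S\triangle S'$ induces a connected subgraph.

For any $S,S'\in\mathcal S$, a clique of $\mathcal C$ either misses $S\triangle S'$ or meets it in an edge. Therefore exchanging $S$ and $S'$ on one component of $G[S\triangle S']$, as in a Kempe change, gives another member of $\mathcal S$. It follows that intersecting members of $\mathcal S$ are joined by a sequence of swaps. Since $\mathcal S$ does not split, any two members are so joined.

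For a swap, put
$$\rho(S,S')=\{C\in\mathcal C: C\cap(S\triangle S')\neq\emptyset\}.$$
This set is nonempty. It is not all of $\mathcal C$, because it omits the cliques through any vertex of $S\cap S'$. Among the sets $\rho(S,S')$, choose one that is maximal under inclusion and call it $\mathcal R$.

Call a vertex *inner* if all cliques of $\mathcal C$ through it belong to $\mathcal R$, *outer* if none does, and *mixed* otherwise. Since $\mathcal C$ does not split, there is a mixed vertex.

*A shortest sequence.* Choose $S_0,S_1,\dots,S_L$, with $L\ge1$ as small as possible, such that:

- consecutive sets form swaps;
- $\rho(S_0,S_1)=\mathcal R$;
- $S_L$ contains a mixed vertex $y$.

Put $Z=S_0\triangle S_1$. The vertices of $Z$ are inner, and those of $S_0\cap S_1$ are outer. Hence $L\ge2$, and by minimality no $S_i$ with $i<L$ contains a mixed vertex. For $i<L$, let $T_i$ be the set of inner vertices of $S_i$. Then $Z=T_0\cup T_1$, and every clique of $\mathcal R$ meets every $T_i$.

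Some clique of $\mathcal C\setminus\mathcal R$ contains $y$. This clique also contains a vertex $b\in S_0\cap S_1$. Thus $b$ is outer and is adjacent to $y$.

Let $j$ be the least index such that $S_j$ contains a neighbor $u$ of $b$ that is not outer. Then $2\le j\le L$. The vertex $b$ has no neighbor in $T_0\cup\dots\cup T_{j-1}$, and neither $b$ nor $u$ belongs to this union. Fix a clique $C\in\mathcal R$ through $u$.

*Claim: $u$ is adjacent to all of $T_{j-1}$.* There are two cases.

(i) Some $r\in T_{j-1}$ is adjacent to all of $Z$. Since $T_{j-1}$ is stable, it is disjoint from $Z$. Each vertex of $T_{j-1}$ lies in a clique of $\mathcal R$, and so has a neighbor in $T_0$. As $r$ is adjacent to all of $T_0$, the set $T_0\cup T_{j-1}$ induces a connected bipartite subgraph. The clique $C$ meets this set in an edge, and Lemma 2.1 gives the claim.

(ii) No vertex of $T_{j-1}$ is adjacent to all of $Z$. The clique $C$ meets $Z$ in an edge, so $u$ is adjacent to all of $Z$ by Lemma 2.1. Let $r\in T_{j-1}\setminus Z$. It has a neighbor in $Z$, because it lies in a clique of $\mathcal R$, and it has a non-neighbor in $Z$. Since $Z$ is connected, there is an edge $pq$ in $Z$ with $r$ adjacent to $q$ but not to $p$. Then $r$ is adjacent to $u$, since otherwise $\{u,p,q,b,r\}$ induces a bull.

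This proves the claim. Since $u$ belongs to the stable set $S_j$, we have $T_{j-1}\subseteq S_{j-1}\setminus S_j$. Hence $\rho(S_{j-1},S_j)\supseteq\mathcal R$, and equality holds by the choice of $\mathcal R$. Now $S_{j-1},\dots,S_L$ is a shorter sequence with the three required properties, which is a contradiction. ∎

## 3. Existence of Nested Families and Cofamilies in a Perfect Graph

We now let the number of stable sets vary continuously. Write $x(C)=\sum_{v\in C}x_v$, and let $\mathbf 1_X$ be the incidence vector of $X$. For real $t\ge0$, define

$$Q_t(G)=\{x\in[0,1]^V:\ x(C)\le t\text{ for every clique }C\},\qquad f(t)=\max\{w\cdot x: x\in Q_t(G)\}.$$

We use the following classical facts. Perfection is preserved by complementation and by substituting perfect graphs for vertices [Lo72]. If $G$ is perfect, then $Q_1(G)$ is the convex hull of the incidence vectors of its stable sets [Ch75].

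A *module* is a vertex set whose members all have the same neighbors outside it. The bull has no module with two, three or four vertices. Hence the class of bull-free perfect graphs is also closed under complementation and substitution.

**Lemma 3.1** Let $(\mathcal C,\mathcal S)$ be a crossing system of a bull-free graph on a vertex set $W$. Let $x=\sum_{S\in\mathcal S}c_S\mathbf 1_S$ with real coefficients, let $t=\sum_S c_S$, and let $X=\{v: x_v\notin\mathbb Z\}$. Then at least one of the following holds.

(a) Some nonzero $z$ supported on $X$ satisfies $z(C)=0$ for all $C\in\mathcal C$.

(b) $x_v-t\in\mathbb Z$ for all $v\in X$. Moreover, if $t\notin\mathbb Z$, then some $z$ supported on $X$ satisfies $z(C)=1$ for all $C\in\mathcal C$.

*Proof.* We use induction on $|W|$. If $W=\{v\}$, then $x_v=t$ and (b) holds. Otherwise, by Theorem 2.2, one of the collections splits along a partition $W=W_1\cup W_2$.

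The nonempty intersections of the members of $\mathcal C$ and $\mathcal S$ with $W_i$ form a crossing system on $W_i$. The restriction of $x$ to $W_i$ has the required form, with some coefficient sum $t_i$. If (a) holds on either part, we extend its vector by zero and obtain (a) on $W$. So assume that (b) holds on both parts, with vectors $z_i$ whenever $t_i\notin\mathbb Z$.

If $\mathcal C$ splits, every $S$ meets both parts, so $t_1=t_2=t$. Then (b) holds, with $z=z_1+z_2$ when $t\notin\mathbb Z$.

If $\mathcal S$ splits, then $t=t_1+t_2$ and every $C$ meets both parts. If neither $t_i$ is an integer, then $z_1-z_2$ gives (a). Otherwise, say $t_2\in\mathbb Z$. Then $X\cap W_2=\emptyset$ and $t-t_1\in\mathbb Z$, so (b) follows from (b) on $W_1$. ∎

**Theorem 3.2** If $G$ is bull-free and perfect, then every coordinate of every extreme point of $Q_t(G)$ is $0$, $1$ or $t-\lfloor t\rfloor$.

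*Proof.* Let $t>0$, and let $x$ be an extreme point. Since $x/t$ is a convex combination of stable sets, we can write $x=\sum c_S\mathbf 1_S$ with all $c_S>0$ and $\sum c_S=t$.

Call a clique $C$ *tight* if $x(C)=t$. Each tight clique meets each set $S$ in the sum. Let $W$ be the set of vertices $v$ that have $x_v>0$ and lie in a tight clique. A vertex outside $W$ has $x_v\in\{0,1\}$, since otherwise $x_v$ could be moved in both directions.

If $W\neq\emptyset$, intersect the tight cliques and the sets $S$ with $W$. This gives a crossing system of $G[W]$, to which we apply Lemma 3.1. In case (a), the points $x\pm\varepsilon z$ lie in $Q_t(G)$ for small $\varepsilon>0$, which is impossible. So (b) holds, and the theorem follows. ∎

**Theorem 3.3** Let $G$ be bull-free and perfect, and let $F$ be any maximum weighted k-family. Then there are sets $\emptyset=F_0\subseteq F_1\subseteq\cdots$ such that $F_k=F$ and each $F_j$ is a maximum weighted j-family. Moreover, for every integer $j\ge0$, we have $f(j)=d_j^w$ and $f$ is linear on $[j,j+1]$. In particular, $\mu_1^w\ge\mu_2^w\ge\cdots$.

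*Proof.* First suppose that $w$ is *generic*, meaning that its values are linearly independent over the rationals. Every edge of $Q_t(G)$ is parallel to an integer vector. Therefore the optimum $x(t)$ is unique for every $t$.

The function $f$ is continuous, because $(s/t)f(t)\le f(s)\le f(t)\le t\,w(V)$ for $0\le s\le t$ and $t>0$. If $t_i\to t$, then each limit point of $x(t_i)$ lies in $Q_t(G)$ and has value $f(t)$, so it equals $x(t)$. By compactness, $x(t)$ is continuous.

For $j<t<j+1$, Theorem 3.2 says that $x_v(t)$ is one of the three distinct numbers $0$, $t-j$ and $1$. By continuity, the same alternative holds throughout the interval. Hence there are sets $F_j\subseteq F_{j+1}$ with

$$x(t)=\mathbf 1_{F_j}+(t-j)\,\mathbf 1_{F_{j+1}\setminus F_j}\qquad(j\le t\le j+1).$$

The set $F_j$ contains no clique of size $j+1$, so by perfection it is a j-family. The incidence vector of every j-family lies in $Q_j(G)$. Thus $F_j$ is the unique maximum weighted j-family, and $f$ is as stated.

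Now let $w$ be arbitrary. For every $\delta>0$, the set $F$ is the unique maximum weighted k-family for $w+\delta\mathbf 1_F$. So there are generic weights tending to $w$ for which $F$ is the unique optimum. Only finitely many sequences $(F_j)$ are possible, so one of them occurs infinitely often, and it is optimal for $w$. The assertions about $f$ pass to the limit.

Finally, $f$ is concave, being the value of a maximization linear program as a function of its right-hand side. This gives the last statement. ∎

The next lemma supplies all the obstructions that we need. Let $C_5^+$ be the 5-cycle with one pendant vertex attached.

**Lemma 3.4** Suppose that $G$ has an induced subgraph $H$ that is a bull, a $C_5^+$, or an odd cycle of length at least 7. Then for some weights $G$ does not have nested families.

*Proof.* In each case $H$ contains exactly one odd cycle. We choose a vertex $m$ on it and a stable set $\{m,a,b\}$ of $H$ such that every neighbor of $m$ in $H$ is adjacent to $a$ or $b$.

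- For the bull, use the labels of Section 1.
- For $C_5^+$ with cycle $v_0\cdots v_4$ and pendant vertex $a$ attached at $v_1$, take $m=v_0$ and $b=v_3$.
- For a cycle $v_0\cdots v_{\ell-1}$, take $m=v_0$, $a=v_2$ and $b=v_{\ell-2}$.

Give $m$ weight 1, give $a$ and $b$ weight $2n$, and give the rest of $H$ weight 2. Give the vertices outside $H$ positive weights with sum less than 1. Then every maximum weighted k-family of $G$ restricts to one of $H$. A maximum weighted stable set of $H$ contains $a$ and $b$, and hence $m$. The unique maximum weighted 2-family of $H$ is $H-m$. ∎

**Theorem 3.5** For a perfect graph $G$, the following are equivalent.

(1) $G$ is bull-free.

(2) $G$ has nested families for all weights.

(3) Every $\mu_k^w$ is a nondecreasing function of the nonnegative weight vector $w$.

(4) $\mu_k(G[X])\le\mu_k(G[Y])$ for all $k$ and all $X\subseteq Y\subseteq V$.

They are also equivalent to each of (2), (3) and (4) stated for cofamilies and $\lambda$. In particular, a poset has nested families for all weights, or nested cofamilies for all weights, if and only if it has no induced copy of $B$.

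*Proof.* Theorem 3.3 and Lemma 3.4 show that (1) and (2) are equivalent.

Assume (2). The hyperplanes $w(X)=w(Y)$, for $X\ne Y$, cut the positive orthant into open cells. On each cell the optimal families $F_j$ are unique and constant, so $\mu_k^w=w(F_k\setminus F_{k-1})$ there. Thus $\mu_k^w$ is continuous and piecewise linear, with nonnegative gradient on every cell. This gives (3).

Weights in $\{0,1\}$ show that (3) implies (4). The bull has $\mu=(3,1,1)$, and deleting $m$ leaves a path with $\mu=(2,2)$. So (4) implies (1). The statements for cofamilies follow by complementation. ∎

## 4. Nested Families and Cofamilies in an Arbitrary Graph

Perfection is not necessary for nesting, as the 5-cycle shows. We prove here that, if families and cofamilies are both required to be nested, then the 5-cycle is the only additional building block. A graph is *prime* if every module has at most one vertex or is the whole vertex set.

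**Lemma 4.1** Let $G$ be a prime graph with an induced 5-cycle. If neither $G$ nor its complement has an induced bull or $C_5^+$, then $G$ is the 5-cycle.

*Proof.* Consider a vertex outside an induced 5-cycle whose vertices are indexed by $\mathbb Z_5$. Exactly one neighbor on the cycle gives $C_5^+$, and exactly four give its complement. Exactly two consecutive neighbors, or exactly three that are not consecutive, give a bull. So the set of its neighbors on the cycle is one of

$$\emptyset,\qquad \mathbb Z_5,\qquad \{i-1,i+1\},\qquad \{i-1,i,i+1\}.$$

Say that the last two patterns have *type* $i$. If two allowed patterns differ in exactly one position, then they are the two patterns of one type.

Choose disjoint nonempty sets $A_0,\dots,A_4$, with maximal union $A$, such that every choice of one vertex from each induces a 5-cycle in this order. Let $v\notin A$, and change the chosen vertices one at a time. The pattern of $v$ is then always empty, always full, or always of one type $i$. In the last case $v$ could be added to $A_i$, contrary to maximality.

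Hence $A$ is a module, and so $A=V$. Then each $A_i$ is a module, and so is a single vertex. ∎

Call a graph *graded* if, for all weights, it has nested families and satisfies $\mu_1^w\ge\mu_2^w\ge\cdots$.

**Lemma 4.2** A graph with no stable set of size 3 is graded.

*Proof.* This is the usual augmenting path argument. Take the complement, attach a pendant vertex of weight 0 to each vertex, and let the weight of an edge be the sum of the weights of its ends. For $k\le n$, the original vertices covered by a maximum weight matching with exactly $k$ edges form a maximum weighted k-family.

Let $M$ and $M'$ be such matchings with $k$ and $k+1$ edges. Some component $K$ of $M\triangle M'$ is an augmenting path for $M$. The matchings $M\triangle K$ and $M'\triangle K$ have $k+1$ and $k$ edges, and their total weight equals that of $M$ and $M'$. So $M\triangle K$ is optimal, and it covers every vertex covered by $M$. This yields nested families.

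The same exchange between optimal matchings with $k-1$ and $k+1$ edges gives $d_{k-1}^w+d_{k+1}^w\le2d_k^w$. ∎

**Theorem 4.3** A graph $G$ has both nested families and nested cofamilies for all weights if and only if neither $G$ nor its complement has an induced bull, $C_5^+$, or odd cycle of length at least 7.

*Proof.* Necessity is Lemma 3.4. The condition is hereditary and invariant under complementation. So it suffices to prove, by induction on $n$, that it makes $G$ graded.

Let $n\ge2$. By modular decomposition [Ga67], $G$ is obtained from a prime induced subgraph $G_0$ with $r\ge2$ vertices by substituting smaller graphs $G_1,\dots,G_r$ for its vertices. Here two-vertex graphs count as prime.

If $G_0$ has an induced 5-cycle, then it is the 5-cycle by Lemma 4.1. Otherwise $G_0$ is bull-free, and neither it nor its complement has an induced odd cycle of length at least 5. It is then perfect by the theorem of Chvátal and Sbihi [ChSb87].

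By induction, each $G_i$ has nested families $\emptyset=F_0^i\subseteq F_1^i\subseteq\cdots$ with nonincreasing increments $\mu_j^w(G_i)$. Form $G^*$ by replacing each $G_i$ with a clique $K_i$ whose vertex weights are the positive increments of $G_i$. Either $G^*$ is bull-free and perfect, or it has no stable set of size 3. So $G^*$ is graded, by Theorem 3.3 or Lemma 4.2.

Take a k-family of $G$ with a k-coloring, and suppose that it uses $j_i$ colors on $G_i$. The same colors can be given to the $\min(j_i,|K_i|)$ heaviest vertices of $K_i$, whose total weight is $d_{j_i}^w(G_i)$. Hence $d_k^w(G)\le d_k^w(G^*)$.

Conversely, take nested families $F_k^*$ of $G^*$, and put
$$j_i(k)=|F_k^*\cap K_i|,\qquad F_k=\bigcup_i F^i_{j_i(k)}.$$
The colors used on $F_k^*\cap K_i$ suffice to color $F^i_{j_i(k)}$. So $F_k$ is a k-family of $G$ whose weight is at least that of $F_k^*$. Thus the sets $F_k$ are optimal and nested, and $G$ has the same increments as $G^*$. ∎

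We have not characterized the imperfect graphs that have only one of the two nesting properties.

## 5. Applications

The results of Section 3 have consequences for min-max relations, for shapes of permutations, and for routing. We treat these in turn.

### 5.1. Saturated Partitions and k-Colorable Subgraphs in Bull-Free Perfect Graphs

A graph is *box-perfect* if the system $x\ge0$, $x(C)\le1$ for all cliques $C$, is box-totally dual integral. We use a criterion of Cameron [Ca89], also stated as Theorem 1.1 of [DiZZ18]. A graph is box-perfect if and only if every induced subgraph $H$ of every graph obtained from it by repeatedly duplicating vertices satisfies

$$d_k(H)=\min_{l\ge0}\bigl(kl+|V(H)|-\hat d_l(H)\bigr)\qquad\text{for all }k\ge1. \tag{5.1}$$

A duplicate may or may not be adjacent to its original.

**Theorem 5.1** Let $G$ be a bull-free perfect graph.

(1) For integer weights, $d_k^w=\min_\Gamma m_k(\Gamma)$, and the same holds in the complement.

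(2) For unit weights, $\lambda$ and $\mu$ are conjugate partitions.

(3) $G$ and its complement are box-perfect.

(4) For rational weights, a maximum weighted k-family or k-cofamily can be found in polynomial time, with $k$ part of the input.

*Proof.* Start with unit weights and $k\ge 1$. By Theorem 3.3 and linear programming duality, there are nonnegative numbers $y_C$ and $z_v$ with

$$z_v+\sum_{C\ni v}y_C\ge1\quad(v\in V),\qquad d_k=k\sum_C y_C+\sum_v z_v .$$

Put $s=\sum_Cy_C$ and $\hat x_v=\min(1,\sum_{C\ni v}y_C)$. A stable set meets a clique at most once, so $\hat x\in Q_s(\overline G)$. Therefore $d_k\ge ks+n-\hat f(s)$, where $\hat f$ is the value function of the complement $\overline G$.

By Theorem 3.3, $\hat f$ is linear between consecutive integers. Hence $d_k\ge kl+n-\hat d_l$ for some integer $l\ge0$.

For any $l$, partition a maximum l-cofamily into at most $l$ cliques, and make the remaining vertices singletons. The resulting partition $\Gamma$ satisfies
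$$d_k\le m_k(\Gamma)\le kl+n-\hat d_l.$$
This proves (5.1) for $G$, and proves (1) for unit weights.

For integer weights, replace each $v$ by a stable set of $w(v)$ vertices, as in [Co93]. The new graph is bull-free and perfect, and (1) follows.

Since $\lambda$ is nonincreasing, (5.1) reads $d_k=\sum_i\min(k,\lambda_i)$, which is (2). The class of bull-free perfect graphs is closed under duplication, induced subgraphs and complementation, so Cameron's criterion gives (3).

By Theorem 3.2, $Q_k(G)$ is integral for integer $k$. Separation over it reduces to finding a maximum weight clique, which takes polynomial time in a perfect graph. The ellipsoid method therefore finds an optimal extreme point in polynomial time [GrLS88]. This gives (4). ∎

Without the bull-free hypothesis, the k-family problem in (4) is NP-hard, already for split graphs [YaGa87].

### 5.2. Shapes of Permutations and Their Patterns

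The poset of a permutation has the increasing subsequences as its chains. By Greene's theorem [Gr74], its partition $\lambda$ is the Robinson–Schensted shape of the permutation. The complement of the bull has exactly two transitive orientations, so exactly two permutations have poset $B$. They are 25314 and 41352. Theorem 3.5 now gives the following.

**Theorem 5.2** A permutation $\pi$ avoids 25314 and 41352 if and only if the shape of $\sigma$ is contained in the shape of $\tau$ whenever $\sigma$ is a pattern of $\tau$ and $\tau$ is a pattern of $\pi$.

So the permutations avoiding these two patterns form the largest pattern-closed class on which shape is monotone. For a poset with no induced $B$, Theorem 3.5 likewise extends Theorem 1.2 from extremal elements to all elements.

### 5.3. Adding a Layer in a Channel

Suppose that each net of a channel has one terminal on each side. The nets then define a permutation. The sets of nets that can be routed without vias on $k$ layers are the k-cofamilies of its poset [Co93].

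If the permutation avoids 25314 and 41352, Theorem 3.3 shows that every optimal choice of nets for $k$ layers extends to an optimal choice for $k+1$ layers. Nets may change layers, but none is dropped. If the permutation contains either pattern, Lemma 3.4 shows that this fails for some weights.

The extension can be found greedily. We state the rule for families, and the rule for nets follows by complementation. Given a k-family $F$, let $G_F$ be the graph on $V\setminus F$ in which two vertices are adjacent if they form a clique of $G$ together with some $k$ vertices of $F$.

**Theorem 5.3** Let $G$ be bull-free and perfect, and let $F$ be a maximum weighted k-family. If $D$ is any maximum weighted stable set of $G_F$, then $F\cup D$ is a maximum weighted $(k+1)$-family.

*Proof.* Let $\varepsilon=1/n$. For every stable set $D'$ of $G_F$, we have $\mathbf 1_F+\varepsilon\mathbf 1_{D'}\in Q_{k+\varepsilon}(G)$. Since $f$ is linear on $[k,k+1]$, this gives $w(D')\le\mu_{k+1}^w$.

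By Theorem 3.3, $F$ lies in a maximum weighted $(k+1)$-family $F'$. The set $F'\setminus F$ is stable in $G_F$ and has weight $\mu_{k+1}^w$. So it is optimal in $G_F$, and $w(D)=\mu_{k+1}^w$.

Repeat this argument with the weights $w+\delta\mathbf 1_F+\delta^2\mathbf 1_D$, for small $\delta>0$. Then $F$ is still optimal, and $D$ is the unique optimum in $G_F$. Hence $F'=F\cup D$ for these weights, and $F\cup D$ is a $(k+1)$-family. Its original weight is $d_k^w+\mu_{k+1}^w=d_{k+1}^w$. ∎
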